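# A Short Proof of the No-Bloat Theorem, with a Correction to its Almost-Sure Clause

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Code bloat is the growth of programs beyond what their accuracy requires. Gelly, Teytaud, Bredeche and Schoenauer showed that a size limit combined with parsimony pressure can prevent it in Genetic Programming (GP) without losing consistency. Their theorem concerns exact minimizers of a penalized classification error over nested families of finite VC-dimension, and their proof rests on Devroye's uniform deviation inequality. This paper gives a short, self-contained proof, with the same constants, that uses no uniform deviation inequality. The sample is placed in a square table, and a single random variable is conditioned in two ways. The almost-sure clause of the theorem is false as printed. We prove its corrected form: the upper bound on complexity needs a pressure that decays slowly enough, and convergence of the complexity also needs a vanishing pressure and a minimality condition on the optimal program. Counterexamples to the printed clause are given.

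## 1. INTRODUCTION

Programs tend to grow during a GP run, and the two usual remedies are to limit their size and to penalize it in the fitness. Gelly, Teytaud, Bredeche and Schoenauer [6] analysed both remedies with Statistical Learning Theory. Their main result, Theorem 6 of [6], says that a suitable combination of the two has two effects. The error tends to the best error available, and the selected program is asymptotically no more complex than an optimal one, if there is one.

The aim of this paper is to prove that result as simply as possible, including the probabilistic estimate that [6] takes from the literature.

Section 2 recalls earlier work on bloat. Section 3 describes the results informally and compares the proof with earlier ones. Section 4 fixes the notation and proves the two elementary lemmas that we need. Section 5 contains the proof and the counterexamples, and Section 6 concludes.

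## 2. CODE BLOAT IN GP

Three explanations of bloat are commonly given:

- *introns*: inactive code shields good solutions from destructive variation [13];
- *fitness causes bloat*: a given behavior has more long representations than short ones [10];
- *removal bias*: deleting a large subtree is riskier than deleting a small one [16].

These concern the search process. The analysis of [6], continued in [1, 7], asks whether the program that *minimizes* the fitness grows with the number of examples. More recently, Nomura, Hamano and Ono [12] have interpreted parsimony pressure and depth limits through a generalization bound for symbolic regression. We work in the setting in which [6] states and proves its theorem, namely binary classification with exact minimization of the fitness.

## 3. CONTEXT AND MAIN RESULTS

### 3.1 Universal Consistency

A learning rule is universally consistent if, for every distribution of the examples, its error tends to the Bayes error. We prove convergence to the infimum of the error over the search space. This gives Universal Consistency whenever that infimum is the Bayes error for every distribution.

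### 3.2 Structural and functional bloat

Following [6], bloat is *structural* when the search space contains no optimal program, so that growth is the price of accuracy. It is *functional* when programs grow although an optimal one is available. The no-bloat statements concern the second kind.

### 3.3 Overview of results

- Theorem 1 says that, with high probability, a minimizer of the empirical fitness nearly minimizes the expected fitness.
- Theorem 2 is Theorem 6 of [6], and each of its clauses is read off from Theorem 1. Consistency, the non-asymptotic no-bloat bound and the convergence rate are obtained with the original constants, under the original hypotheses or weaker ones. The almost-sure clause is corrected in two places.
- Proposition 3 shows that both corrections are needed.
- Proposition 4, which is not needed for Theorem 2, gives a still shorter proof of the non-asymptotic no-bloat bound alone, with a better constant.

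### 3.4 Discussion

The proof in [6] starts from a two-sided bound on the gap between true and empirical error, uniform over all programs. It then runs separate chains of inequalities for consistency and for bloat. The difficult part is the uniform bound, which is quoted from Devroye [4] (see [5, Theorem 12.8]). Proving that bound takes:

- a symmetrization lemma, based on Chebyshev's inequality, for a second sample of unequal size;
- a random permutation of the pooled sample;
- Hoeffding's theorem on sampling without replacement;
- the tuning of a slack parameter.

None of these four steps occurs below. We keep the auxiliary examples and the counting lemma, and the only concentration estimate is for independent bounded variables.

The ingredients are known. The closest work is Catoni's [2, 3]. He gives each example its own group of shadow copies, which preserves independence, and then integrates the copies out by convexity. That idea is the basis of our Theorem 1. Its formulation by an array with one random index per example comes from Steinke and Zakynthinou [17] and Haghifam et al. [8]. Catoni seeks variance-sensitive bounds for all classifiers at once, and in [2] uses exchangeable priors and an integration over the exponential parameter. Another route to sharp VC bounds, by Leboeuf, LeBlanc and Marchand [11], uses a binomial anti-concentration theorem and hypergeometric tails. Finally, Theorem 1 has the usual form of an oracle inequality for penalized risk minimization.

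Our simplification is to apply the array directly to the *difference of losses* between the selected program and one fixed competitor. The definition of the selected program then bounds a conditional mean from below by the very quantity that we want to control, so no generalization bound has to be proved first. A square array gives the constant of [6] without further estimates. Keeping error and penalty together on one side of the inequality lets one argument serve all the clauses.

## 4. ELEMENTS OF LEARNING THEORY

The examples $(X_1,Y_1),(X_2,Y_2),\dots$ are independent copies of a pair $(X,Y)$ with $Y\in\{0,1\}$. A program $P$ computes a measurable $\{0,1\}$-valued function of the input. Its error, and its empirical error on $s$ examples, are
$$L(P)=\mathbb E\,|P(X)-Y|,\qquad \hat L(P)=\frac1s\sum_{i=1}^s|P(X_i)-Y_i|.$$
The Bayes error $L^*$ is the least error of any measurable classifier. A family of programs *shatters* a set of inputs if it realizes every labelling of that set. Its *VC-dimension* is the largest size of a shattered set.

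Throughout, $\mathcal F_1\subset\mathcal F_2\subset\cdots$ are non-empty families of programs with finite VC-dimensions $V_1,V_2,\dots$, and $\mathcal F$ is their union. Given a penalty $R(s,P)\ge0$, the selected program $\hat P$ minimizes
$$\hat L(P)+R(s,P)\quad\text{over }P\in\mathcal F_s.$$
As is implicit in [6], a minimizer is assumed to exist and to be chosen measurably: $R(s,\hat P)$ is a measurable function of the sample, and $\hat P(x)$ is a measurable function of the sample and $x$.

For $s\ge3$ and $0<\delta\le1$, the quantity used in [6] is
$$\epsilon(s,V,\delta)=\sqrt{\frac{4-\log\big(\delta/(4s^{2V})\big)}{2s-4}}.$$
We also write
$$\gamma_s=2\epsilon(s,V_s,s^{-2})=O\Big(\sqrt{(V_s+1)\log (s)/s}\Big).$$

The next two lemmas are classical, and so are their proofs.

**Lemma A (Vapnik–Chervonenkis [18], Sauer [15]; proof after Pajor [14]):**
A family of VC-dimension $V$ realizes at most $m^V+1$ labellings of $m$ points.

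**Proof:** We show by induction on $|H|$ that a non-empty set $H$ of labellings shatters at least $|H|$ sets. A single labelling shatters the empty set. Otherwise, split $H$ into non-empty parts $H_0,H_1$ according to the label of some point $x$. Neither part shatters a set containing $x$. If one part shatters $A$, so does $H$. If both do, then $H$ also shatters $A\cup\{x\}$. Hence $H$ shatters at least $|H_0|+|H_1|$ sets.

Finally, every non-empty shattered set is the set of entries of some $V$-tuple of points, and there are $m^V$ such tuples. ∎

**Lemma B (Hoeffding [9]):**
If $U_1,\dots,U_s$ are independent with values in $[-1,1]$, then for every real $t$,
$$\mathbb E\exp\Big(t\sum_i(U_i-\mathbb EU_i)\Big)\le e^{st^2/2}.$$

**Proof:** Let $\psi(t)=\log\mathbb Ee^{tU_i}$. Then $\psi(0)=0$ and $\psi'(0)=\mathbb EU_i$. Also, $\psi''(t)$ is the variance of $U_i$ under its law reweighted by $e^{tU_i}$, so $\psi''\le1$. Hence $\psi(t)\le t\,\mathbb EU_i+t^2/2$. Exponentiate and multiply over $i$. ∎

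## 5. RESULTS

We begin with the inequality from which the main theorem follows.

**Theorem 1 (near-optimality of the expected fitness):**
For $s\ge3$ and $0<\delta\le1$, with probability at least $1-\delta$,
$$L(\hat P)+R(s,\hat P)\le\inf_{Q\in\mathcal F_s}\big(L(Q)+R(s,Q)\big)+2\epsilon(s,V_s,\delta).\tag{1}$$

**Proof:** Fix $Q\in\mathcal F_s$, put $t=2\epsilon(s,V_s,\delta)$, and let
$$\Delta=L(\hat P)+R(s,\hat P)-L(Q)-R(s,Q).$$

Fill an $s\times s$ table with independent examples $Z_{ij}$. In each row $i$ mark one cell $J_i$, uniformly and independently of everything else. The marked examples have the law of a sample of size $s$, so we may take them to be the sample. For $P\in\mathcal F_s$, define
$$g_P(x,y)=|P(x)-y|-|Q(x)-y|\in[-1,1],$$
$$T(P)=\sum_{i=1}^s\Big(\frac1s\sum_{j=1}^sg_P(Z_{ij})-g_P(Z_{iJ_i})\Big).$$

*Condition on the table.* For fixed $P$, the variables $g_P(Z_{iJ_i})$ are independent and their means are the row averages. By Lemma B, $e^{tT(P)}$ has conditional mean at most $e^{st^2/2}$. Now $T(P)$ depends on $P$ only through its labelling of the inputs in the table, and by Lemma A there are at most $2s^{2V_s}$ such labellings. Bounding $e^{tT(\hat P)}$ by the sum over these labellings gives
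$$\mathbb E\,e^{tT(\hat P)}\le2s^{2V_s}e^{st^2/2}.\tag{2}$$

*Condition instead on the marks and the marked examples.* Now $\hat P$ is fixed, and the $s-1$ unmarked cells of each row are fresh examples. The conditional mean of $T(\hat P)$ is therefore
$$(s-1)\Big(L(\hat P)-L(Q)+\hat L(Q)-\hat L(\hat P)\Big)\ \ge\ (s-1)\Delta,$$
because $\hat L(Q)-\hat L(\hat P)\ge R(s,\hat P)-R(s,Q)$ by the definition of $\hat P$. By Jensen's inequality,
$$\mathbb E\,e^{t(s-1)\Delta}\le\mathbb E\,e^{tT(\hat P)}.\tag{3}$$

Markov's inequality, with (2) and (3), gives
$$\Pr(\Delta>t)\le2s^{2V_s}e^{st^2/2-(s-1)t^2}=2s^{2V_s}e^{-(s-2)t^2/2}=\frac{\delta}{2e^4}\le\delta.$$
Finally, let $L(Q)+R(s,Q)$ decrease to its infimum along a sequence of programs $Q$. The events $\{\Delta>t\}$ increase to the event that (1) fails. ∎

We now deduce the main theorem.

**Theorem 2 (Theorem 6 of [6], with clause 2 corrected):**

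**Consistency:** if $V_s=o(s/\log s)$ and $R(s,P)\to0$ for each $P\in\mathcal F$, then $L(\hat P)\to\inf_{P\in\mathcal F}L(P)$ almost surely.

Now let $R(s,P)=R(s)R'(P)$ with $R(s)>0$ and $R'\ge0$, and put $R'(s)=\sup_{P\in\mathcal F_s}R'(P)$. In clauses 1 and 2, assume that $P^*\in\mathcal F$ satisfies $L(P^*)=L^*$.

1. **Non-asymptotic no-bloat:** if $s\ge3$ and $P^*\in\mathcal F_s$, then with probability at least $1-\delta$,
$$R'(\hat P)\le R'(P^*)+2\epsilon(s,V_s,\delta)/R(s).$$

2. **Almost-sure no-bloat:** suppose that $\gamma_s=o(R(s))$.

   (a) Almost surely, $\limsup R'(\hat P)\le R'(P^*)$. If $R'$ has a discrete set of values, then $R'(\hat P)\le R'(P^*)$ for all large $s$.

   (b) Suppose also that $R(s)\to0$ and that $P^*$ is *minimal*, meaning that
   $$\inf\{L(P):P\in\mathcal F,\ R'(P)\le c\}>L^*\quad\text{for every }c<R'(P^*),$$
   with $\inf\emptyset=+\infty$. Then almost surely $R'(\hat P)\to R'(P^*)$. If $R'$ has a discrete set of values, then $R'(\hat P)=R'(P^*)$ for all large $s$.

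3. **Convergence rate:** if $s\ge3$, then with probability at least $1-\delta$,
$$L(\hat P)\le\inf_{P\in\mathcal F_s}L(P)+R(s)R'(s)+2\epsilon(s,V_s,\delta).$$

**Remarks:**

- The hypotheses of [6] are $V_s=o(\log s)$, $V_s\to\infty$ and $\sup_{P\in\mathcal F_s}R(s,P)=o(1)$. They imply our hypotheses for consistency. They also imply $R(s)\to0$, except in the trivial case $R'\equiv0$. The requirement $P^*\in\mathcal F_s$ in clause 1 is made in the proof in [6].
- Clause 2 is printed in [6] with the hypothesis $R(s)s^{(1-\alpha)/2}=O(1)$, but the proof there uses $R(s)=\Omega(s^{-(1-\alpha)/2})$. The latter is the correct direction. For $\alpha>0$ and $V_s=o(\log s)$, it implies $\gamma_s=o(R(s))$.
- The conclusion of 2(b) is stated in [6] without minimality, but the argument there gives only 2(a). Minimality holds, for example, when each set $\{P:R'(P)\le c\}$ is finite and $P^*$ is an optimal program of least complexity.

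**Proof:** For clause 1, take $Q=P^*$ in (1) and use $L(\hat P)\ge L^*$. For clause 3, drop $R(s,\hat P)\ge0$ from (1) and use $R(s,Q)\le R(s)R'(s)$.

For the other clauses, take $\delta=s^{-2}$ in (1). By the Borel–Cantelli lemma, almost surely, for all large $s$,
$$L(\hat P)+R(s,\hat P)\le L(Q)+R(s,Q)+\gamma_s\quad\text{for all }Q\in\mathcal F_s.\tag{4}$$

Under the hypotheses for consistency, $\gamma_s\to0$. Each $Q\in\mathcal F$ lies in $\mathcal F_s$ for large $s$, so (4) gives $\limsup L(\hat P)\le L(Q)$. This proves consistency.

For clause 2, take $Q=P^*$ in (4) and divide by $R(s)$:
$$\frac{L(\hat P)-L^*}{R(s)}+R'(\hat P)\le R'(P^*)+o(1).$$
Both terms on the left are non-negative. Hence $\limsup R'(\hat P)\le R'(P^*)$ and $L(\hat P)-L^*=O(R(s))$. In case (b), it follows that $L(\hat P)\to L^*$, so for each $c<R'(P^*)$ minimality forces $R'(\hat P)>c$ for large $s$. The discrete statements follow because $R'(P^*)$ is then an isolated value of $R'$. ∎

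We next show that the two corrections to clause 2 are needed.

**Proposition 3 (the printed almost-sure clause fails):**

(i) There is an instance satisfying the printed hypotheses of [6], with $P^*$ minimal, in which $R'(\hat P)\to\infty$ almost surely.

(ii) There is an instance satisfying those hypotheses, with $R(s)=s^{-(1-\alpha)/2}$ exactly, in which almost surely $R'(\hat P)\not\to R'(P^*)$.

(iii) Whenever $V_s=o(\log s)$ and $P^*$ is optimal but not minimal, there is a choice of $R(s)\to0$, with $R(s)\ge s^{-1/4}$, for which $\limsup R'(\hat P)<R'(P^*)$ almost surely.

**Proof:** For (i) and (ii), take $\alpha=1/2$. Let $X$ be uniform on $[0,1]$ and let $Y$ be an independent fair bit. Let $\mathcal F_s$ consist of the indicators of sets with at most $V_s=\lceil\sqrt{\log s}\,\rceil$ points, and let $R'$ be the number of points. This family has VC-dimension $V_s$, and every program has error $L^*=1/2$.

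Almost surely the inputs are distinct. Adding a point to a set then lowers $\hat L$ by $1/s$ if the point is an input labelled 1, and does not lower it otherwise.

(i) Take $R(s)=1/(2s)$, and let $P^*$ be the indicator of the empty set. Each input labelled 1 gains more than it costs. Almost surely there are more than $V_s$ such inputs for large $s$, and then $R'(\hat P)=V_s\to\infty$.

(ii) Take $R(s)=s^{-1/4}$, and let $P^*$ be the indicator of one point. For $s\ge2$ every point costs more than it gains, so $R'(\hat P)=0$, whereas $R'(P^*)=1$.

In both cases $R(s)R'(s)\to0$ and $R(s)s^{1/4}=O(1)$, as required.

(iii) Since $P^*$ is not minimal, there are $c<R'(P^*)$ and, for large $s$, programs $Q_s\in\mathcal F_s$ with $R'(Q_s)\le c$ and $a_s=L(Q_s)-L^*\to0$. Put $R(s)=s^{-1/4}+\sqrt{a_s}$. Then (4) with $Q=Q_s$ gives
$$R'(\hat P)\le c+(a_s+\gamma_s)/R(s)=c+o(1).\qquad∎$$

Finally, if only the bound on complexity is wanted, the table is unnecessary. It is enough to condition on the inputs, as is usual in fixed-design statistics.

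**Proposition 4 (no-bloat without auxiliary examples):**
Under the hypotheses of clause 1, with probability at least $1-\delta$,
$$R'(\hat P)\le R'(P^*)+\frac t{R(s)},\qquad\text{where }t=\sqrt{\frac2s\log\frac{s^{V_s}+1}{\delta}}\le2\epsilon(s,V_s,\delta).$$

**Proof:** Condition on $X_1,\dots,X_s$. Since $L(P^*)=L^*$, almost surely $P^*$ predicts a most likely label at each $X_i$. For each fixed $P$, the variables $|P^*(X_i)-Y_i|-|P(X_i)-Y_i|$ are therefore independent, lie in $[-1,1]$ and have non-positive means. By Lemma B and Markov's inequality, their average exceeds $t$ with probability at most $e^{-st^2/2}$.

By Lemma A there are at most $s^{V_s}+1$ labellings of the inputs to consider. Thus, with probability at least $1-\delta$,
$$R(s)\big(R'(\hat P)-R'(P^*)\big)\le\hat L(P^*)-\hat L(\hat P)\le t.\qquad∎$$

## 6. CONCLUSION

Consistency, the convergence rate and the no-bloat bounds of [6] all follow from inequality (1). That inequality needs only the counting lemma, Hoeffding's lemma and two conditionings of one random variable.

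The corrections to the almost-sure clause have a practical meaning. A parsimony pressure that vanishes too quickly may let programs fill the size limit by fitting noise. A sufficient pressure bounds their limiting complexity by that of any optimal program. It need not make them reach that complexity, since simpler programs may do equally well or almost as well.

Like [6], this paper concerns exact minimizers of the fitness. It does not address whether an actual GP run finds them.
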